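\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[The VC-dimension of higher power residues]{The VC-dimension of higher power residues and pseudorandom sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the $r$-th powers in $\F_q$ have VC-dimension at most $\frac12\log_2 q+\frac12\log_r q+O(\log\log q)$, which disproves a conjecture of McDonald--Sahay--Wyman for every $r\geqs3$. The competing prediction $\log_r q$ of Rodgers--Sahay also fails, along squares of primes, whenever there is no primitive root modulo $r$. Their conjecture for prime fields remains open. We further determine, to first order, the least and greatest VC-dimension of a set of density $1/r$ in a finite abelian group whose correlations have square-root cancellation. The greatest is given by an extremal problem for polynomials, which we solve for $r\geqs15$.
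\end{abstract}

\maketitle

\section{Introduction}

\subsection{Power residues}

Two incompatible asymptotic formulas have been conjectured for the VC-dimension of the $r$-th powers in a finite field. In this paper we show that neither holds in general, and we find exactly how much can be deduced about this quantity from square-root cancellation in correlation sums. We start with the definitions.

Let $A$ be a subset of a finite abelian group $G$ of order $N$. For $K\subseteq U\subseteq G$, the translate $A+x$ \emph{cuts out} $K$ from $U$ if $(A+x)\cap U=K$. The set $U$ is \emph{shattered} if each of its subsets is cut out by some translate, and $\VCdim(A)$ is the largest size of a shattered set. This is also the VC-dimension of the Cayley digraph generated by $A$. There are at most $N$ translates, so $\VCdim(A)\leqs\log_2N$.

For a prime power $q$ and a divisor $r\geqs2$ of $q-1$, let $S_r(q)$ be the set of nonzero $r$-th powers, regarded as a subset of the additive group of $\F_q$. Following \cite{MSW}, write $\underline\alpha^{(r)}$ and $\overline\alpha^{(r)}$ for the lower and upper limits of $\VCdim(S_r(q))/\log_2q$ as $q\to\infty$ through prime powers $q\equiv1\pmod r$.

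McDonald, Sahay and Wyman \cite[Conjecture 1.5]{MSW} conjectured that the trivial bound is asymptotically correct:
\begin{equation}\label{eq: MSW}
\underline\alpha^{(r)}=\overline\alpha^{(r)}=1.
\end{equation}
Rodgers and Sahay \cite{RS} then proved that a random subset of density $1/r\leqs1/2$ in a group of order $N$ has VC-dimension $\log_rN+O(\log\log N)$ with probability tending to $1$. On this basis they conjectured that $\VCdim(S_r(q))\sim\log_rq$ for primes $q$. They conjectured the same for prime powers \cite[Section 1.3]{RS}, that is,
\begin{equation}\label{eq: RS}
\underline\alpha^{(r)}=\overline\alpha^{(r)}=\log_r2.
\end{equation}

Our first result says that the VC-dimension is essentially at most the average of the two predictions.

\begin{theorem}\label{thm: upper}
For every prime power $q$ and every divisor $r\geqs2$ of $q-1$,
\[
\VCdim(S_r(q))\leqs\tfrac12\log_2q+\tfrac12\log_rq+\log_2\log_rq+2.
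\]
\end{theorem}

Hence $\overline\alpha^{(r)}<0.82$ for all $r\geqs3$. So \eqref{eq: MSW} is false for each such $r$, even if $q$ is restricted to primes.

According to \eqref{eq: RS}, the term $\frac12\log_2q$ should be far too large when $r$ is large. In fact its coefficient cannot be lowered.

\begin{theorem}\label{thm: counter}
\leavevmode
\begin{enumerate}
\item[(a)] If there is no primitive root modulo $r$, then $\overline\alpha^{(r)}>\log_r2$.
\item[(b)] If $4\mid r$, then $\frac12\leqs\overline\alpha^{(r)}\leqs\frac12+\frac12\log_r2$.
\item[(c)] If $q=P^2$ with $P$ an odd prime power, and $r=2\gcd(r,P+1)$, then
\[
\VCdim(S_r(q))=(\tfrac12+o(1))\log_2q
\]
as $r\to\infty$, uniformly in $P$.
\end{enumerate}
The lower bounds in \textup{(a)} and \textup{(b)} are obtained along squares of primes.
\end{theorem}

Thus \eqref{eq: RS} fails for a set of integers $r$ of density one, which includes $8,12,15,16,20$ and $21$. Moreover
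\[
\limsup_{r\to\infty}\overline\alpha^{(r)}=\tfrac12,
\]
whereas the two conjectures predict $1$ and $0$.

\begin{remark}
In \cite{MSW} a translate $A+x$ may be used to shatter $U$ only if $x\notin U$. This can only decrease the VC-dimension. Our lower bounds for $S_r(q)$ supply more than $|U|$ translates for each subset of $U$, so Theorems \ref{thm: upper} and \ref{thm: counter} hold under both conventions.
\end{remark}

\subsection{Pseudorandom subsets}

Rodgers and Sahay \cite[Section 5]{RS} ask more generally how the VC-dimension of pseudorandom sets behaves. We answer this for the type of pseudorandomness that Weil's theorem provides.

Let $r\geqs2$ now be a fixed real number. For a set $A$, let $g_A$ be the function equal to $1$ on $A$ and to $-1/(r-1)$ elsewhere. For $A\subseteq G$ put
\[
\Delta_r(A)=\max_{\substack{T\subseteq G\\1\leqs|T|\leqs\log_2N}}
\bigg|\frac1N\sum_{x\in G}\prod_{u\in T}g_A(u-x)\bigg|.
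\]
This is a variant of the correlation measure of Mauduit and S\'ark\"ozy \cite{MS}. We call a sequence of sets $A\subseteq G$, with $N\to\infty$, \emph{$r$-pseudorandom} if $\Delta_r(A)\leqs N^{-1/2+o(1)}$. The sets $S_r(q)$ have this property, as do typical random sets of density $1/r$ (Lemmas \ref{lem: weil} and \ref{lem: blocks}).

To state the result, let $\B_k$ be the set of polynomials
\begin{equation}\label{eq: bernstein}
f(\rho)=\sum_{j=0}^ka_j\rho^j(1-\rho)^{k-j},\qquad a_j\geqs0,\quad\sum_{j=0}^ka_j=1.
\end{equation}
Let $\|f\|$ denote the maximum of $|f|$ on the complex disc $|r\rho-1|\leqs r-1$, and define $b_r$ by
\begin{equation}\label{eq: br}
\frac1{b_r}=\inf_{k\geqs1}\ \inf_{f\in\B_k}\ \max\big\{f(1/r),\|f\|^2\big\}^{1/k}.
\end{equation}
The constant $1/2$ lies in $\B_1$, and $f(1/r)\geqs r^{-k}$ for $f\in\B_k$. Therefore $2\leqs b_r\leqs r$.

\begin{theorem}\label{thm: range}
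Fix a real number $r\geqs2$. Every $r$-pseudorandom sequence of subsets of finite abelian groups satisfies
\[
(1-o(1))\log_rN\leqs\VCdim(A)\leqs(1+o(1))\log_{b_r}N.
\]
Each bound is attained by an $r$-pseudorandom sequence of sets $A\subseteq\Z/N\Z$, where $N$ runs over all large integers.
\end{theorem}

\begin{theorem}\label{thm: constant}
\leavevmode
\begin{enumerate}
\item[(a)] For $r>2$ we have $2<4^{\log r/\log(2r)}\leqs b_r<r$.
\item[(b)] For $r\geqs15$, define $\xi\in(0,1)$ by $\xi+1/\xi=r-2$, and put
\[
\omega=\frac{r-1+\xi}{r-1+1/\xi},\qquad
\sigma=\sum_{n\geqs1}\frac{\xi^{2n}(\omega^{-n}-\omega^n)}{n(1+\xi^n)},\qquad
\tau=\frac{\log\frac2{1+\xi}-\sigma}{\log\frac1{\xi\omega}}.
\]
Then $b_r=(1+\xi)^2\xi^{-2\tau}$.
\end{enumerate}
\end{theorem}

For instance $b_{16}\approx3.089$. For integers $r$, Theorem \ref{thm: range} gives $\overline\alpha^{(r)}\leqs\log_{b_r}2$, which refines Theorem \ref{thm: upper}. On the other hand, the formula shows that
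\[
\log_{b_r}2=\tfrac12+\tfrac12\log_r2+O(1/r).
\]
So for large $r$, both main terms of Theorem \ref{thm: upper} are needed in the class of pseudorandom sets. Also, since $b_r<r$, the prime field conjecture of \cite{RS} cannot be deduced from $r$-pseudorandomness for any $r\geqs3$.

\subsection{Earlier work}

The bound $\underline\alpha^{(r)}\geqs\frac12\log_r2$ is proved in \cite[Theorem 1.6]{MSW}. It uses Weil's theorem in the manner of Graham--Spencer \cite{GS} and Bollob\'as--Thomason \cite{BT}. Theorem \ref{thm: counter} needs this bound without the factor $\frac12$. That is supplied by the lower bound in Theorem \ref{thm: range}, which we prove in full (for $r=2$ it meets the trivial upper bound). We have found no nontrivial upper bound for $\overline\alpha^{(r)}$ in the literature.

It is a classical principle, associated with Karatsuba \cite{Karatsuba}, that Weil's theorem controls the interaction of a very small set with any set somewhat larger than $\sqrt q$. Theorem \ref{thm: upper} is a short application of it. Zhou and Wu \cite{ZW} use the same intersection estimate, with polynomial weights, to study coverings by translates of $S_r(q)$. Subfields are a well-known source of large cliques in generalized Paley graphs \cite{BDR}. In that setting the relevant character is trivial on the subfield, whereas we need it to be nontrivial but of small order.

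The proof of Theorem \ref{thm: range} uses linear programming in the spirit of Delsarte \cite{Delsarte}. The related question of how small-bias distributions behave under symmetric tests is studied in \cite{DILV}. For Theorem \ref{thm: constant} we rely on a theorem of Bergweiler and Eremenko \cite{BE}.

\subsection{A discussion of the proofs}

If a set of size $k$ is shattered, then any $t$ of its points lie in at least $2^{k-t}$ translates. For $t\approx\frac12\log_rq$, Weil's theorem allows only about $\sqrt q$ such translates, and Theorem \ref{thm: upper} follows.

This leaves room for an exceptional family of $\sqrt q$ translates, and a subfield of index two can provide one. The $r$-th powers of $\F_{P^2}$ may meet $\F_P$ in exactly its nonzero squares. They then have density about $1/2$ in the subfield, however large $r$ is.

For general pseudorandom sets, we weight each translate according to the number of points of $U$ that it contains. A system of weights is a polynomial $f\in\B_k$. The main term of the weighted count is $f(1/r)$ and the error term is controlled by $\|f\|$, which explains \eqref{eq: br}. When no weights rule out shattering, duality gives a distribution on the subsets of $U$ which has small correlations and gives enough mass to every subset. We tile $\Z/N\Z$ with independent samples from it.

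Finally, nonnegativity of the $a_j$ turns a bound for $f$ at the point $1/r$ into a bound on a whole circle. This reduces \eqref{eq: br} to a Dirichlet problem on an annulus.

\subsection*{Notation}
Logarithms without a subscript are natural. We write $X\ll Y$ or $X=O(Y)$ if $|X|\leqs CY$ for a constant $C$. In the proof of Theorem \ref{thm: range} these constants may depend on $r$. We put $(x)_j=x(x-1)\cdots(x-j+1)$, and throughout
\[
y=y(\rho)=\frac{r\rho-1}{r-1}.
\]
Thus $\|f\|$ is the maximum of $|f|$ on $|y|\leqs1$. Note that the product of elements of $\B_k$ and $\B_l$ lies in $\B_{k+l}$.

\section{Character sum, concentration and approximation lemmas}

The first lemma is standard; compare \cite[Lemma 2.2]{MSW}.

\begin{lemma}\label{lem: weil}
Let $S=S_r(q)$. If $T\subseteq\F_q$ has size $t\geqs1$, then
\[
\#\{x\in\F_q:\,T\subseteq S+x\}\leqs qr^{-t}+(t-1)\sqrt q.
\]
Moreover $\Delta_r(S)\leqs2q^{-1/2}\log_2q$.
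\end{lemma}

\begin{proof}
Let $\chi$ be a multiplicative character of order $r$, with $\chi(0)=0$. Weil's theorem \cite[Theorem 11.23]{IK} states that $|\sum_x\chi(h(x))|\leqs(d-1)\sqrt q$ if $h\in\F_q[x]$ has $d$ distinct roots and is not a constant multiple of an $r$-th power. Put $\gamma(x)=\frac1{r-1}\sum_{j=1}^{r-1}\chi(x^j)$. Averaging Weil's bound over the polynomials $\prod_{u\in I}(u-x)^{j_u}$ with $1\leqs j_u<r$, we get
\[
\bigg|\sum_x\prod_{u\in I}\gamma(u-x)\bigg|\leqs(|I|-1)\sqrt q
\]
for every nonempty $I\subseteq\F_q$. The functions $\gamma$ and $g_S$ agree except at $0$, where $\gamma$ vanishes. Replacing $\gamma$ by $g_S$ therefore changes the sum by at most $|I|$, which gives the bound for $\Delta_r(S)$.

For the first claim, use $0\leqs\mathbf 1_S\leqs\frac1r+(1-\frac1r)\gamma$ at each point $u-x$ with $u\in T$, and expand the product. The constant term is $r^{-t}$, and the other coefficients are positive with sum less than $1$.
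\end{proof}

\begin{lemma}\label{lem: blocks}
Partition $G$ into blocks of size at most $\log_2N$, and let $A$ be a random subset whose intersections with the blocks are independent. Suppose that $|\E\prod_{u\in I}g_A(u)|\leqs\delta$ for every nonempty subset $I$ of a block. Then
\[
\Delta_r(A)\leqs\delta+N^{-1/2}(\log N)^3
\]
with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix $T$ with $1\leqs|T|\leqs\log_2N$, and let $Y=\sum_x\prod_{u\in T}g_A(u-x)$. The expectation of each summand factors over the blocks, and $|g_A|\leqs1$, so $|\E Y|\leqs\delta N$. Changing $A$ on a block $B$ changes $Y$ by at most $c_B=2|B||T|$, and $\sum_Bc_B^2\leqs4N(\log_2N)^3$. The bounded differences inequality \cite{McDiarmid} states that
\[
\Pr[|Y-\E Y|\geqs a]\leqs2\exp\Big(-2a^2\Big/\sum_Bc_B^2\Big).
\]
For $a=\sqrt N(\log N)^3$ this is at most $2\exp(-c(\log N)^3)$ with an absolute constant $c>0$. There are at most $N^{\log_2N}$ choices of $T$, so a union bound finishes the proof.
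\end{proof}

The last lemma is needed only for Theorem \ref{thm: constant}(b).

\begin{lemma}\label{lem: positive}
Let $V$ be a continuous real-valued subharmonic function on $\C$ such that $V(\bar z)=V(z)\leqs V(|z|)$ for all $z$, and $V(z)-\log|z|\to0$ as $z\to\infty$. Then there are polynomials $F_n$ with nonnegative coefficients and degrees $k_n\geqs1$ such that the functions $V_n=k_n^{-1}\log|F_n|$ satisfy
\[
V_n\leqs V+o(1)\ \text{ uniformly on }\C,\qquad V_n(R)\to V(R)\ \text{ for each }R>0.
\]
\end{lemma}

\begin{proof}
Bergweiler and Eremenko \cite[Theorem 1]{BE} prove the following. Let $\mu$ be a probability measure on $\C$, invariant under conjugation, whose potential
\[
u(z)=\int_{|\zeta|\leqs1}\log|z-\zeta|\,d\mu(\zeta)+\int_{|\zeta|>1}\log|1-z/\zeta|\,d\mu(\zeta)
\]
satisfies $u(z)\leqs u(|z|)$. Then $\mu$ is the weak limit of the normalized zero counting measures $\mu_n$ of polynomials $F_n$ with positive coefficients.

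The Riesz measure $\mu$ of $V$ has mass $1$. Since $u(z)\leqs\log(1+|z|)$, the harmonic function $V-u$ is bounded below, hence constant. So the theorem applies. No mass is lost, and therefore $\mu_n\to\mu$ weakly on the Riemann sphere.

For a probability measure $\nu$ put $\Phi_\nu(z)=\int\log d(z,\zeta)\,d\nu(\zeta)$, where $d$ is the chordal distance. Up to an additive constant, $\Phi_\mu$ equals $V(z)-\frac12\log(1+|z|^2)$, and it is continuous on the sphere. After multiplying $F_n$ by a positive constant, we have $V_n-V=\Phi_{\mu_n}-\Phi_\mu$. The kernel $\log d$ is upper semicontinuous and bounded above, so $\limsup\Phi_{\mu_n}(z_n)\leqs\Phi_\mu(z)$ whenever $z_n\to z$. Compactness now gives the uniform upper bound.

The mean of $\log d(z,\zeta)$ over the disc $|z-R|\leqs\epsilon$ is continuous in $\zeta$. Hence the mean of $V_n$ over this disc converges to that of $V$. On the disc, nonnegativity of the coefficients gives
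\[
V_n(z)\leqs V_n(R+\epsilon)\leqs V_n(R)+\log(1+\epsilon/R).
\]
Letting $n\to\infty$ and then $\epsilon\to0$, we obtain $\liminf V_n(R)\geqs V(R)$.
\end{proof}

\section{The upper bounds in Theorems \ref{thm: upper} and \ref{thm: range}}\label{sec: upper}

\noindent\textbf{Step 1:} We prove Theorem \ref{thm: upper}. Let $U$ be shattered by the translates of $S_r(q)$, and put $k=|U|$ and $t=\lceil\frac12\log_rq\rceil$. If $k\geqs t$, choose $T\subseteq U$ of size $t$. The $2^{k-t}$ sets between $T$ and $U$ are cut out by different translates, all of which contain $T$. By Lemma \ref{lem: weil},
\[
2^{k-t}\leqs qr^{-t}+(t-1)\sqrt q\leqs t\sqrt q.
\]
Thus $k\leqs\frac12\log_2q+t+\log_2t$, and this also holds if $k<t$. The theorem follows because $t\leqs\frac12\log_rq+1\leqs2\log_rq$.

\vspace{5pt}

\noindent\textbf{Step 2:} We show that if the translates of $A\subseteq G$ shatter a set $U$ of size $k\geqs1$, then
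\begin{equation}\label{eq: test}
\frac1N\leqs f(1/r)+k\Delta_r(A)\|f\|\qquad\text{for every }f\in\B_k.
\end{equation}

Write $f$ as in \eqref{eq: bernstein}, and give $K\subseteq U$ the weight $\Psi(K)=a_{|K|}/\binom k{|K|}$. The weights are nonnegative with sum $1$. Since $U$ is shattered,
\begin{equation}\label{eq: weights}
1\leqs\sum_{x\in G}\Psi((A+x)\cap U).
\end{equation}
The functions $K\mapsto\prod_{u\in I}g_K(u)$, for $I\subseteq U$, form a basis for the functions on subsets of $U$. As $\Psi$ is invariant under permutations of $U$, its expansion has the form
\begin{equation}\label{eq: expansion}
\Psi(K)=\sum_{I\subseteq U}\beta_{|I|}\prod_{u\in I}g_K(u).
\end{equation}
If $K$ contains each point independently with probability $\rho$, then $\E\,\Psi(K)=f(\rho)$ and $\E\,g_K(u)=y$. Hence $f=\sum_j\binom kj\beta_jy^j$ identically. It follows that $\beta_0=f(1/r)$, and Cauchy's estimate gives $\binom kj|\beta_j|\leqs\|f\|$.

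For $K=(A+x)\cap U$ and $u\in U$ we have $g_K(u)=g_A(u-x)$. Also $k\leqs\log_2N$. Inserting \eqref{eq: expansion} into \eqref{eq: weights} therefore gives \eqref{eq: test}.

\vspace{5pt}

\noindent\textbf{Step 3:} Let $A$ be $r$-pseudorandom and fix $1<b<b_r$. By \eqref{eq: br} there are $l\geqs1$ and $f\in\B_l$ with $f(1/r)\leqs b^{-l}$ and $\|f\|\leqs b^{-l/2}$. Subsets of shattered sets are shattered. So whenever $k=nl\leqs\VCdim(A)$ with $n\geqs1$, we may apply \eqref{eq: test} to $f^n\in\B_k$, and we get
\[
1\leqs Nb^{-k}+kN\Delta_r(A)b^{-k/2}.
\]
One of the two terms is at least $1/2$. In either case $b^k\leqs N^{1+o(1)}$. Thus $\VCdim(A)\leqs(1+o(1))\log_bN+l$. Letting $b\to b_r$ proves the upper bound in Theorem \ref{thm: range}.

\section{The lower bounds in Theorems \ref{thm: counter} and \ref{thm: range}}

\noindent\textbf{Step 4:} We prove the lower bound in Theorem \ref{thm: range} by showing that a random set of the right size is shattered.

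Let $A$ be $r$-pseudorandom, and write $\Delta=\Delta_r(A)$ and $p=|A|/N$. Fix $0<\epsilon<1$ and an even integer $m\geqs2/\epsilon$. Implicit constants in this step may depend on $m$. The mean $\bar g$ of $g_A$ satisfies $|\bar g|\leqs\Delta$. Hence $|p-1/r|\leqs\Delta$, and the function $h=\mathbf 1_A-p$ equals $(1-1/r)(g_A-\bar g)$.

For $1\leqs j\leqs m$, $\mathbf x\in G^j$ and a nonempty set $I\subseteq\{1,\ldots,j\}$, put
\[
C_I(\mathbf x)=\frac1N\sum_{u\in G}\prod_{l\in I}h(u-x_l).
\]
If $\mathbf x$ has distinct entries, expanding the product gives $C_I(\mathbf x)\ll\Delta$. The average of $C_I$ over all of $G^j$ is zero, since $h$ has mean zero. As $|C_I|\leqs1$, its average over the tuples with distinct entries is $O(1/N)$.

Let $k=\lfloor(1-\epsilon)\log_rN\rfloor$, and choose $u_1,\ldots,u_k\in G$ independently and uniformly. Fix $K\subseteq\{1,\ldots,k\}$, and let $Z$ be the number of $x\in G$ such that
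\begin{equation}\label{eq: pattern}
u_i\in A+x\iff i\in K
\end{equation}
for every $i$. Put $p_i=p$ for $i\in K$ and $p_i=1-p$ otherwise, and let $\theta=\prod_ip_i$ and $M=N\theta$. Since $p_i\geqs1/r-\Delta$, we have $M\geqs N^\epsilon/2$ for large $N$.

For a single index $i$, the probability that \eqref{eq: pattern} holds at each of the distinct points $x_1,\ldots,x_j$ is $p_i^j(1+e_i(\mathbf x))$, where
\[
e_i(\mathbf x)=\sum_{I\neq\emptyset}(\pm1/p_i)^{|I|}C_I(\mathbf x)
\]
and the sign is positive exactly when $i\in K$. Thus $e_i\ll\Delta$, and $e_i$ has average $O(1/N)$ over such tuples. Now $\prod_i(1+e_i)=1+\sum_ie_i+O(k^2\Delta^2)$. Summing over $\mathbf x$, we obtain
\[
\E\,(Z)_j=(N)_j\,\theta^j(1+O(\eta)),\qquad\eta=k/N+k^2\Delta^2\leqs N^{-1+o(1)}.
\]

The main term is the $j$-th factorial moment of a binomial random variable $B$ with parameters $N$ and $\theta$. As $M\geqs1$, it follows that $\E Z^j=\E B^j+O(\eta M^j)$ for $j\leqs m$. Therefore
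\[
\E(Z-M)^m=\E(B-M)^m+O(\eta M^m)\ll M^{m/2}+\eta M^m,
\]
and Markov's inequality gives
\[
\Pr[Z\leqs M/2]\ll M^{-m/2}+\eta\leqs N^{-1+o(1)}.
\]
There are $2^k\leqs N^{1-\epsilon}$ choices of $K$. So with probability $1-o(1)$ we have $Z\geqs N^\epsilon/4$ for all of them. In that event the $u_i$ are necessarily distinct, and they form a shattered set. Since $\epsilon$ is arbitrary, the lower bound follows.

\vspace{5pt}

\noindent\textbf{Step 5:} We pass to a subfield. Let $\F_P\subseteq\F_q$ and $r\mid q-1$, and put
\[
e=\frac{q-1}{P-1},\qquad s=\frac r{\gcd(r,e)}.
\]
If $a$ generates $\F_q^\times$, then $a^e$ generates $\F_P^\times$, and $a^{ei}$ is an $r$-th power in $\F_q$ exactly when $s\mid i$. Thus $s\mid P-1$, and $S_r(q)\cap\F_P$ is the set of nonzero $s$-th powers of $\F_P$. A subset of $\F_P$ shattered by the translates of the latter set is then shattered by the translates $S_r(q)+x$ with $x\in\F_P$. By Lemma \ref{lem: weil} and Step 4, for fixed $s\geqs2$ and $P\to\infty$,
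\begin{equation}\label{eq: subfield}
\VCdim(S_r(q))\geqs\VCdim(S_s(P))\geqs(1-o(1))\log_sP,
\end{equation}
uniformly in $q$ and $r$.

\vspace{5pt}

\noindent\textbf{Step 6:} We prove Theorem \ref{thm: counter}. Take $q=P^2$, so that $s=r/\gcd(r,P+1)$ and $\log_sP=\log_{s^2}q$.

In part (c) we have $r\mid2(P+1)\mid q-1$ and $s=2$, and $r\to\infty$ forces $P\to\infty$. The claim follows from \eqref{eq: subfield} and Theorem \ref{thm: upper}.

For part (b), write $r=2\ell$ with $\ell$ even. Then $\gcd(\ell-1,r)=1$, so Dirichlet's theorem gives infinitely many primes $P\equiv\ell-1\pmod r$. For these, $r\mid P^2-1$ and $\gcd(r,P+1)=\ell$. Hence $s=2$ and $\overline\alpha^{(r)}\geqs1/2$. The upper bound is Theorem \ref{thm: upper}.

For part (a), an integer $r$ with no primitive root is either a multiple of $4$ larger than $4$, or has two distinct odd prime factors. Part (b) covers the first case. In the second, let $d$ be the least odd prime power exactly dividing $r$, and write $r=d\ell$. Then $\gcd(d,\ell)=1$ and $3\leqs d<\ell$. There are infinitely many primes $P$ with
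\[
P\equiv1\pmod d,\qquad P\equiv-1\pmod\ell.
\]
For these, $r\mid P^2-1$, and $\gcd(r,P+1)=\ell$ because $d$ is odd. So $s=d$, and $\overline\alpha^{(r)}\geqs\log_{d^2}2>\log_r2$.

\begin{remark}
Subfields of larger index give some further counterexamples to \eqref{eq: RS}. For $r=14$, take $q=P^3$ with $P\equiv9\pmod{14}$. Then $s=2$, so $\overline\alpha^{(14)}\geqs1/3>\log_{14}2$. If $r$ is prime, then $s\in\{1,r\}$ and \eqref{eq: subfield} gives no counterexample.
\end{remark}

\section{The extremal sets in Theorem \ref{thm: range}}

First let $A$ contain each element of $\Z/N\Z$ independently with probability $1/r$. Lemma \ref{lem: blocks} applies with blocks of size one and $\delta=0$. Also, by \cite[Theorem 1]{RS}, we have $|\VCdim(A)-\log_rN|\leqs10\log_r\log_rN$ with probability $1-o(1)$. So the lower bound is attained. We treat the upper bound in two steps.

\vspace{5pt}

\noindent\textbf{Step 7:} Let $U$ be a set of size $k\geqs2$, and put $\delta=b_r^{-k/2}\leqs1/2$. We construct a probability distribution $\nu$ on the subsets of $U$ such that
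\begin{equation}\label{eq: nu}
\nu(K)\geqs\frac{\delta^2}2\quad(K\subseteq U),\qquad
\bigg|\sum_K\nu(K)\prod_{u\in I}g_K(u)\bigg|\leqs2\delta\quad(\emptyset\neq I\subseteq U).
\end{equation}

By \eqref{eq: br}, each $f\in\B_k$ has $f(1/r)\geqs\delta^2$ or $\|f\|\geqs\delta$. In either case $f(1/r)+\delta\|f\|\geqs\delta^2$. Let $\mathcal D$ be the unit ball in the dual of the space of real polynomials of degree at most $k$, normed by $\|\cdot\|$. We have shown that
\[
\min_{f\in\B_k}\ \max_{\Lambda\in\mathcal D}\ \big(f(1/r)+\delta\Lambda(f)\big)\geqs\delta^2.
\]
Both sets are compact and convex, and the expression is affine in each variable. By the minimax theorem, there is a single $\Lambda\in\mathcal D$ for which the linear functional $L(f)=f(1/r)+\delta\Lambda(f)$ is at least $\delta^2$ on all of $\B_k$. Note that $1/2\leqs L(1)\leqs2$. Define
\[
\nu(K)=\frac{L\big(\rho^{|K|}(1-\rho)^{k-|K|}\big)}{L(1)}.
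\]
This is at least $\delta^2/2$. We now apply $L$ to the identity
\[
\sum_{K\subseteq U}\rho^{|K|}(1-\rho)^{k-|K|}\prod_{u\in I}g_K(u)=y^{|I|}.
\]
For $I=\emptyset$ it shows that $\nu$ has total mass $1$. For $I\neq\emptyset$, the polynomial $y^{|I|}$ vanishes at $\rho=1/r$ and has norm $1$, so $|L(y^{|I|})|\leqs\delta$. This proves \eqref{eq: nu}.

\vspace{5pt}

\noindent\textbf{Step 8:} Let $k$ be the largest integer with $b_r^k\leqs N/(\log N)^3$, and let $U=\{0,\ldots,k-1\}\subseteq\Z/N\Z$. Then $k\leqs\log_2N$ and
\[
(\log N)^3/N\leqs\delta^2\ll(\log N)^3/N.
\]
Partition $\Z/N\Z$ into $n=\lfloor N/k\rfloor$ blocks $U+ik$ and at most one shorter block. On each block let $A$ be the translate of an independent sample from $\nu$, truncated in the case of the short block.

By \eqref{eq: nu} and Lemma \ref{lem: blocks}, $\Delta_r(A)\ll N^{-1/2}(\log N)^3$ with probability $1-o(1)$. The sets $(A-ik)\cap U$, for $0\leqs i<n$, are independent with law $\nu$. Since $n\delta^2\gg(\log N)^2$,
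\[
\Pr[U\text{ is not shattered}]\leqs2^k\exp(-n\delta^2/2)=o(1).
\]
Hence there is an $r$-pseudorandom sequence with $\VCdim(A)\geqs\log_{b_r}N-O(\log\log N)$. This completes the proof of Theorem \ref{thm: range}.

\begin{remark}
When $r$ is an integer, these sets also imitate the individual character sums in Lemma \ref{lem: weil}. Let $\phi=1$ on $A$, and elsewhere let $\phi$ take independent values, uniform among the $r$-th roots of unity other than $1$. Then $\E\,\phi(x)^j=g_A(x)$ for $1\leqs j<r$. The argument of Lemma \ref{lem: blocks} shows that, with probability $1-o(1)$, all the sums $\sum_x\prod_{u\in T}\phi(u-x)^{j_u}$ with $1\leqs|T|\leqs\log_2N$ and $1\leqs j_u<r$ are $O(\sqrt N(\log N)^3)$.
\end{remark}

\section{The constant \texorpdfstring{$b_r$}{b r} in Theorem \ref{thm: constant}}

\noindent\textbf{Step 9:} We prove part (a). For $0\leqs t\leqs k$, the polynomial
\[
f=2^{t-k}\rho^t=2^{t-k}\rho^t\big(\rho+(1-\rho)\big)^{k-t}
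\]
lies in $\B_k$. It has $f(1/r)=2^{t-k}r^{-t}$ and $\|f\|=2^{t-k}$. Letting $t/k\to\log2/\log(2r)$ gives $b_r\geqs4^{\log r/\log(2r)}$, which exceeds $2$ when $r>2$.

For the other bound, fix $0<\eta<1/2$ and put $H=-\eta\log\eta-(1-\eta)\log(1-\eta)$. Any $f\in\B_k$ has a coefficient $a_j\geqs1/(k+1)$. According as $k-j\geqs\eta k$ or not, we have
\[
f(1/r)\geqs\frac{r^{-k}(r-1)^{\eta k}}{k+1}\qquad\text{or}\qquad\|f\|\geqs f(j/k)\geqs\frac{e^{-kH}}{k+1}.
\]
The quantity minimized in \eqref{eq: br} is unchanged when $f$ is replaced by a power, so we may take $k$ arbitrarily large. Hence $b_r\leqs\max\{r(r-1)^{-\eta},e^{2H}\}$. This is less than $r$ when $\eta$ is small.

\vspace{5pt}

\noindent\textbf{Step 10:} From now on $r\geqs15$. Put $\lambda=\log(1+\xi)+\tau\log(1/\xi)$, so that part (b) asserts $b_r=e^{2\lambda}$. In this step we show $b_r\leqs e^{2\lambda}$.

We use the coordinates
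\[
z=\frac{(r-1)\rho}{1-\rho},\qquad w=\frac{z+\xi}{z+1/\xi}
\]
on the Riemann sphere. From $r=(1+\xi)^2/\xi$ one checks that
\begin{equation}\label{eq: coordinates}
y=\frac{z-1}{z+r-1}=\frac{w-\xi}{1-\xi w},\qquad
\frac{1-w}{1-\xi w}=\frac r{(1+\xi)(z+r-1)}.
\end{equation}
The disc $|y|\leqs1$ corresponds to the half-plane $\re z\geqs1-r/2$ and to the disc $|w|\leqs1$. The circle $|z|=1$ corresponds to $|w|=\xi$. The point $\rho=1/r$ is $z=1$, and the point $\rho=1/2$ is $z=r-1$, or $w=\omega\in(\xi,1)$.

The elements of $\B_k$ are exactly the functions
\begin{equation}\label{eq: F}
f=\frac{F(z)}{(z+r-1)^k},
\end{equation}
where $F$ has nonnegative coefficients and degree at most $k$, scaled so that $f=2^{-k}$ at $\rho=1/2$.

Define
\[
v(w)=\tau\log|w|-\re\sum_{n\geqs1}\frac{\xi^{2n}(w^{-n}-w^n)}{n(1+\xi^n)}.
\]
This is harmonic for $\xi^2<|w|<\xi^{-2}$ and vanishes on $|w|=1$. On $|w|=\xi$ we have $\xi^{2n}\re w^{-n}=\re w^n$, so by \eqref{eq: coordinates},
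\begin{equation}\label{eq: inner}
\begin{aligned}
v&=\tau\log\xi-\re\sum_{n\geqs1}\frac{(1-\xi^n)w^n}n\\
&=\tau\log\xi+\log\Big|\frac{1-w}{1-\xi w}\Big|=\log\frac r{|z+r-1|}-\lambda.
\end{aligned}
\end{equation}
The definition of $\tau$ says precisely that
\begin{equation}\label{eq: value}
v(\omega)=\tau\log\omega-\sigma=\lambda-\log2.
\end{equation}

Suppose that some $f\in\B_k$ has $f(1/r)<e^{-2\lambda k}$ and $\|f\|<e^{-\lambda k}$. Then $|f|<e^{k(v-\lambda)}$ on $|w|=1$. The same holds on $|w|=\xi$ by \eqref{eq: inner}, because there $|F(z)|\leqs F(1)=r^kf(1/r)$. The only possible pole of $f$ is at $w=1/\xi$. So the maximum principle, applied to $\log|f|-kv$, gives the same strict inequality at $w=\omega$. By \eqref{eq: value} it reads $2^{-k}<2^{-k}$. This contradiction shows that $b_r\leqs e^{2\lambda}$.

\vspace{5pt}

\noindent\textbf{Step 11:} Let $\Omega=\{z:\,|z|>1,\ \re z>1-r/2\}$, which corresponds to the annulus $\xi<|w|<1$. Put
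\[
V(z)=\begin{cases}
\log r-\lambda,&|z|\leqs1,\\
\log|z+r-1|+v(w),&z\in\Omega,\\
\log|z-1|,&\re z\leqs1-r/2.
\end{cases}
\]
We show that $V$ satisfies the hypotheses of Lemma \ref{lem: positive}. It is continuous by the boundary values found in Step 10. It is also symmetric under conjugation, and equals $\log|z|+o(1)$ at infinity.

We need some numerical bounds. Since $r\geqs15$, we have $\xi\leqs0.08$. Also $1/2\leqs\omega<1$, so $0\leqs\sigma\leqs\sum_{n\geqs1}(2\xi^2)^n<0.013$. The numerator of $\tau$ therefore lies between $0.6$ and $\log2$. The function $\frac{2\xi}{1-\xi}\log\frac2\xi$ increases on $(0,0.08]$ and is less than $0.57$ at $0.08$. Hence
\begin{equation}\label{eq: tau}
\frac{2\xi}{1-\xi}<\frac{0.6}{\log(2/\xi)}\leqs\tau\leqs\frac{\log2}{\log12.5}<0.28.
\end{equation}
Write $\partial$ for the derivative with respect to $\log|w|$. For $1/3\leqs|w|\leqs1$ we get
\begin{equation}\label{eq: radial}
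\partial v\leqs\tau+2\sum_{n\geqs1}(3\xi^2)^n<\frac13.
\end{equation}

Each of the three pieces of $V$ is harmonic. So $V$ is subharmonic provided that its normal derivative jumps upwards across both boundary curves. In $\Omega$, the second identity in \eqref{eq: coordinates} gives
\[
V=\log\frac r{1+\xi}+\tau\log|w|+\re\sum_{n\geqs1}\frac{w^n-\xi^{2n}w^{-n}}{n(1+\xi^n)}.
\]
At $|w|=\xi$ we therefore have $\partial V\geqs\tau-2\xi/(1-\xi)>0$ by \eqref{eq: tau}, while $V$ is constant on the other side. Near $|w|=1$, the function $V-\log|z+r-1|$ equals $v$ on the inside and $\log|y|$ on the outside. On this circle,
\[
\partial\log|y|=\frac{1-\xi^2}{|1-\xi w|^2}\geqs\frac{1-\xi}{1+\xi}>\frac23.
\]
By \eqref{eq: radial}, the ratio $\kappa=\partial v/\partial\log|y|$ is less than $1/2$ at each point of the circle. Thus $V$ is subharmonic.

It remains to prove $V(z)\leqs V(|z|)$. Write $z=Re^{i\varphi}$, and consider $D=\partial V/\partial\varphi$ in the upper half of $\Omega$. This function is harmonic, is continuous up to the boundary, and tends to $0$ at infinity because $dw/dz=O(|z|^{-2})$. It vanishes on the real axis by symmetry, and on $|z|=1$ because $V$ is constant there. On the line $\re z=1-r/2$, both $v$ and $\log|y|$ vanish, so $\nabla v=\kappa\nabla\log|y|$. On the upper half of this line we thus have
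\begin{align*}
D&=(1-\kappa)\frac\partial{\partial\varphi}\log|z+r-1|+\kappa\frac\partial{\partial\varphi}\log|z-1|\\
&=\frac{\im z}{|z-1|^2}\big(\kappa-(1-\kappa)(r-1)\big)\leqs0.
\end{align*}
By the maximum principle, $D\leqs0$ in the upper half of $\Omega$. Integrating along circular arcs from the positive axis, and using symmetry, we get $V(z)\leqs V(|z|)$ in $\Omega$. The inequality is trivial for $|z|\leqs1$.

Finally suppose $\re z\leqs1-r/2$, so that $R\geqs(r-2)/2$. The $w$-coordinate $w_R$ of the point $R$ satisfies
\[
1>w_R\geqs\frac R{R+r-2}\geqs\max\bigg\{\frac13,\Big(\frac{R+1}{R+r-1}\Big)^2\bigg\},
\]
where we used $(1+\frac{r-2}{R+1})^2\geqs1+\frac{r-2}R$. Integrating \eqref{eq: radial} gives
\[
v(w_R)\geqs\frac13\log w_R\geqs\log\frac{R+1}{R+r-1}.
\]
Hence $V(R)\geqs\log(R+1)\geqs V(z)$, as required.

\vspace{5pt}

\noindent\textbf{Step 12:} Take the polynomials $F_n$ given by Lemma \ref{lem: positive}, and regard $\tilde f_n=F_n(z)/(z+r-1)^{k_n}$ as a polynomial in $\rho$. We use the values of $V$ on the line $\re z=1-r/2$, at $z=1$, and at $z=r-1$. Together with \eqref{eq: value}, they give
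\[
\|\tilde f_n\|^{1/k_n}\leqs1+o(1),\qquad
\tilde f_n(1/r)^{1/k_n}\to e^{-\lambda},\qquad
2\tilde f_n(1/2)^{1/k_n}\to e^\lambda.
\]
By \eqref{eq: F}, the polynomial $f_n=\tilde f_n/(2^{k_n}\tilde f_n(1/2))$ lies in $\B_{k_n}$, and
\[
\max\{f_n(1/r),\|f_n\|^2\}^{1/k_n}\leqs e^{-2\lambda}+o(1).
\]
Thus $b_r\geqs e^{2\lambda}$, which completes the proof of Theorem \ref{thm: constant}.

\section{Concluding remarks and further questions}

We have not settled the conjecture of \cite{RS} for prime fields, nor \eqref{eq: RS} for odd primes $r$. In both cases our results place the VC-dimension between $(1-o(1))\log_rq$ and $(1+o(1))\log_{b_r}q$. By the argument of Step 1, the lower end is correct for any family of fields in which every set of $\lceil\log_rq\rceil$ points lies in only $q^{o(1)}$ translates of $S_r(q)$. For prime $q$, Cochrane \cite{Cochrane} has recently shown that $X+Y\subseteq S_r(q)$ forces $\min\{|X|,|Y|\}\ll q^{2/5}$. This passes the square-root barrier, but it does not apply when one set has logarithmic size, as it does here.

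When the index grows with $q$, algebraic methods can go further. Take $q=Q^m$ and $r=Q-1\geqs2$, so that $S_r(q)$ is the group of elements of norm one over $\F_Q$. Koll\'ar, R\'onyai and Szab\'o \cite{KRS} proved that any $m$ points lie in at most $m!$ of its translates. As in Step 1, this gives $\VCdim(S_r(q))\leqs m+\log_2m!$, which is $o(\log q)$ if $Q\to\infty$ and $\log m=o(\log Q)$. Together with Theorem \ref{thm: counter}(c), this shows that subgroups of large index can behave in very different ways.

For fixed $r$, one may ask whether subfields are the only obstruction to \eqref{eq: RS}. That is, is $\VCdim(S_r(q))$ asymptotic to the largest of the lower bounds \eqref{eq: subfield}? A positive answer would give $\overline\alpha^{(r)}=1/2$ whenever $4\mid r$. It would also be of interest to evaluate $b_r$ for $2<r<15$, and in particular for $r=3$.

\end{document}
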